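# The Limits of Debiased Spot Volatility Estimation under Infinite Variation Jumps and Timing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an exactly regular grid, debiased kernel estimators are known to recover the spot variance at the rate $n^{-1/4}$ under stable-like jumps of index $Y<20/11$. We determine what remains possible when each price is taken at an unrecorded stopping time within a known distance $\eta_n\le 1/n$ of its nominal time. We consider Itô semimartingales with one stable-like jump component of unknown index $Y\in(1,2)$, whose spot variance and jump scale are also Itô semimartingales. The best rate that can be guaranteed is
$$n^{-1/4}\vee \eta_n^{(4-Y)/(4+3Y)}.$$
The lower bound covers all estimators and already holds in a single model with known law. For timing errors of the order of the sampling interval, the rate $n^{-1/4}$ is thus attainable if and only if $Y\le 12/7$, the boundary previously associated with one debiasing step. If the times are recorded, or are fixed one step ahead, the rate $n^{-1/4}$ is attainable for every $Y\in(1,2)$.

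**Keywords:** high-frequency data, spot volatility estimation, endogenous sampling, infinite variation jumps, lower bounds.

## 1. Introduction

The spot variance $c_\tau=\sigma_\tau^2$ of a log-price $X$ measures its diffusive risk at a given time $\tau$. If $X$ is continuous and $c$ is an Itô semimartingale, a kernel average of $n$ squared returns estimates $c_\tau$ with an error of order $n^{-1/4}$. A large literature asks how much jump activity can be added before this rate is lost.

Truncating large returns (Mancini, 2009) leaves a bias from the small jumps, which grows with the Blumenthal–Getoor index $Y$. Without structural assumptions, some such loss is unavoidable. The examples of Jacod and Reiß (2014) have constant volatility and give the lower bound $(n\log n)^{-(2-Y)/2}$, which excludes the rate $n^{-1/4}$ for $Y>3/2$. For stable-like jumps, however, the bias obeys a power law and can be removed by comparing several scales. This idea is due to Jacod and Todorov (2014), and Boniece, Figueroa-López and Han (2024) applied it to truncated variations.

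For spot estimation, Liu, Liu and Liu (2018) obtained nearly optimal rates under symmetric jumps, and Figueroa-López and Wu (2024) obtained the optimal rate for $Y<4/3$. Boniece, Figueroa-López and Zhou (2025), henceforth BFZ, proved central limit theorems at the rate $n^{-1/4}$ without symmetry. They need no debiasing for $Y<3/2$, one step for $Y<12/7$, and two steps for $Y<20/11$. They do not expect the last boundary to be optimal.

These results assume that prices are taken exactly at the times $i/n$. A price attached to a grid point may instead come from the first trade or quote update after it, and large price moves may prompt earlier updates. For continuous prices, endogenous sampling changes the limit law of realized variance but not its rate (Fukasawa, 2010; Li et al., 2014). Vetter and Zwingmann (2017) allow for finitely many jumps, and Rosenbaum and Tankov (2011) treat time-changed Lévy processes at recorded hitting times. This leaves the following question: *how far can debiasing go when the sampling times are known only approximately?*

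We answer it for stopping times that lie within $\eta_n\le1/n$ of the grid. In a class containing the model of BFZ with $1<Y<2$, the optimal rate is $n^{-1/4}\vee\eta_n^{(4-Y)/(4+3Y)}$, with no logarithmic gap between the bounds. Consequently, the two boundaries $20/11$ and $12/7$ are of different kinds. The first can be removed on an exact grid. The second cannot be passed by any method if the timing errors may be a fixed fraction, however small, of the sampling interval.

*Table 1. Optimal rates under Assumptions 1 and 2. All lower bounds follow from Theorem 3.2.*

| Sampling times | Jump activity | Optimal rate | Upper bound |
|---|---|---|---|
| Exact grid | $1<Y<2$ | $n^{-1/4}$ | Theorem 3.5 |
| Unrecorded, $\eta_n\asymp 1/n$ | $1<Y\le12/7$ | $n^{-1/4}$ | Theorem 3.5 |
| Unrecorded, $\eta_n\asymp 1/n$ | $12/7<Y<2$ | $n^{-(4-Y)/(4+3Y)}$ | Theorem 3.5 |
| Predetermined or recorded, $\eta_n\le1/n$ | $1<Y<2$ | $n^{-1/4}$ | Theorem 4.1 |

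The closest lower bounds we know are those of Jacod and Reiß (2014) and Liu (2026). The latter hides a variance shift with a jump compensator that reacts to the price within a sampling interval. Both alter the jump measure inside an unstructured class. Here the law of the process is fixed, the driving jumps are exactly stable, and only the sampling rule changes. Like Hoffmann (2002) and Liu (2026), we condition on the Brownian motion driving the volatility. For the upper bound, we combine the global-local debiasing of BFZ with the smooth truncation of Amorino and Gloter (2020).

Section 2 describes the model and the sampling schemes. Section 3 gives the lower bound and a matching estimator. Section 4 treats predetermined and recorded times. The main proofs are in Appendix A, and three auxiliary lemmas are proved in Appendix B.

## 2. Setting and background

On a filtered probability space satisfying the usual conditions, let
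$$X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\chi_{s-}\,dJ_s+\int_0^t\!\!\int\delta(s,z)\,\mathfrak p(ds,dz).$$
Here $W$ is a Brownian motion, $J$ is a Lévy process with no Gaussian part and Lévy measure $\nu$, and $\mathfrak p$ is a Poisson random measure with intensity $ds\,\lambda(dz)$, all relative to $(\mathcal F_t)$. We fix $\tau\in(0,1)$ and write $c=\sigma^2$ and $X^c=\int_0^\cdot\sigma\,dW$.

**Assumption 1.**

1. There are $Y\in(1,2)$ and $C_\pm\ge0$, not both zero, such that $\int_{|x|\le1}|x|\,|\nu-\nu_0|(dx)<\infty$, where
$$\nu_0(dx)=(C_+\mathbf 1_{\{x>0\}}+C_-\mathbf 1_{\{x<0\}})|x|^{-1-Y}dx.$$
2. The processes $c$ and $\chi$ are Itô semimartingales with locally bounded spot characteristics, and $\chi_\tau\ne0$ a.s.
3. The function $\delta$ is predictable, and the processes $\mu_t$ and $\int(|\delta(t,z)|\wedge1)\lambda(dz)$ are locally bounded.

Put $\Delta_n=1/n$ and $t_i=i\Delta_n$, and let $0\le\eta_n\le\Delta_n$ be a known sequence. An *$\eta_n$-scheme* is a family of stopping times
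$$0=T_0\le T_1\le\dots\le T_n,\qquad |T_i-t_i|\le\eta_n .$$
Unless stated otherwise, the times are unrecorded, and the data are the returns
$$Z=(Z_1,\dots,Z_n),\qquad Z_i=X_{T_i}-X_{T_{i-1}}.$$
We write $Z^0$ for the returns on the exact grid $T_i=t_i$. The rate of interest is $r_n=r_n(Y)$, where
$$r_n(y)=\Delta_n^{1/4}\vee\eta_n^{(4-y)/(4+3y)}.$$

**Assumption 2.** The kernel $K\ge0$ has bounded variation, $\int K=1$, and $\sup_x x^2K(x)<\infty$.

For $Y>1$, Assumptions 1 and 2 are implied by the corresponding assumptions of BFZ. Given a bandwidth $b$, set
$$w_i=\frac{K((t_{i-1}-\tau)/b)}{\Delta_n\sum_{j=1}^nK((t_{j-1}-\tau)/b)},\qquad \hat c_n^{\rm Cont}(b)=\sum_{i=1}^nw_i(X^c_{t_i}-X^c_{t_{i-1}})^2 .$$
The infeasible estimator $\hat c_n^{\rm Cont}$ is affected by neither jumps nor timing errors, and it serves as our benchmark.

**Notation:** We often drop the index $n$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $C$ denotes a constant that may change from line to line. $\mathrm{KL}$ is the Kullback–Leibler divergence. We fix a smooth, even, nonzero function $\phi:\mathbb R\to[0,1]$ supported in $\{1\le|x|\le2\}$.

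## 3. Main results

The lower bound uses one fixed process. Let $W,B$ be Brownian motions and let $J$ be symmetric $Y$-stable, all independent. With $f(x)=2+\tanh x$, set
$$c_t=f(B_t),\qquad X_t=\int_0^tc_s^{1/2}\,dW_s+\int_0^tc_s^{1/Y}\,dJ_s.\tag{3.1}$$
The filtration is generated by $W,B,J$ and an independent sequence of i.i.d. uniform variables, placed in $\mathcal F_0$ and used to randomize the sampling. This time-changed Lévy process satisfies Assumption 1 and all the model assumptions of BFZ.

Our first result shows that timing errors can imitate a rise of order $r_n$ in the spot variance.

**Proposition 3.1.** *Consider the model (3.1) with $1<Y<2$. Fix $A>0$ and let*
$$\beta(t)=Ar_n\Big(1-\frac{|t-\tau|}{Ar_n^2}\Big)_+ .$$
*For all large $n$, there is an $\eta_n$-scheme such that the law $\mathbb Q_1$ of $(B+\beta,Z)$ and the law $\mathbb Q_0$ of $(B,Z^0)$ satisfy*
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le A+C\big(A^3+A^{2+4/Y}\big),$$
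*where $C$ does not depend on $A$ or $n$.*

In the next theorem, estimators and intervals are arbitrary measurable functions of the returns. They may depend on the law of $X$ and on $\eta_n$.

**Theorem 3.2.** *Consider the model (3.1) with $1<Y<2$ and $0\le\eta_n\le\Delta_n$. For every $\varepsilon>0$, there are $\kappa>0$ and $\eta_n$-schemes such that the following hold for all large $n$.*

*(a) Every estimator $\hat c$ satisfies*
$$\mathbb P\big(|\hat c(Z^0)-c_\tau|\ge\kappa r_n\big)+\mathbb P\big(|\hat c(Z)-c_\tau|\ge\kappa r_n\big)\ge1-\varepsilon .$$

*(b) If the intervals $I(Z^0)$ and $I(Z)$ each contain $c_\tau$ with probability at least $1-\alpha$, then $I(Z^0)$ has length at least $2\kappa r_n$ with probability at least $1-2\alpha-\varepsilon$.*

*Moreover, if a sequence of estimators satisfies $\hat c_n(Z^0)-c_\tau=o_P(r_n)$, then there are $\eta_n$-schemes along which $(\hat c_n(Z)-c_\tau)/r_n\to+\infty$ in probability.*

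**Remark 3.3.** When $r_n>n^{-1/4}$, the scheme has a simple description. The reporting delay builds up slowly and is cleared after a large price move. Ordinary returns then cover slightly too much time, so they suggest a variance larger by some $\epsilon$. The missing Brownian variance falls in the few returns that contain a large jump, where it is hard to detect.

This picture also explains the exponent. Jumps of size $v$ arrive at rate $v^{-Y}$, so a delay of at most $\eta$ supports $\epsilon\asymp\eta v^{-Y}$. Each clearing contributes about $\eta^2v^{-4}$ to the divergence. A Brownian variance can rise by $\epsilon$ over a window of length $\epsilon^2$, so the total is $\epsilon^2v^{-Y}\eta^2v^{-4}$. This is of order one when $\epsilon\asymp\eta^{(4-Y)/(4+3Y)}$.

We now construct an estimator that attains $r_n$. Let $g$ be smooth, even and compactly supported, with $g(x)=x^2$ on $[-1,1]$. Set
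$$g_v(x)=v^2g(x/v),\qquad\hat c_n(b,v)=\sum_{i=1}^nw_i\,g_v(Z_i).$$
We estimate $Y$ from the whole sample by a smoothed ratio of jump counts, following Aït-Sahalia and Jacod (2009) and Jing et al. (2012):
$$\hat Y=\log_2\frac{U_n(\Delta_n^{1/4})}{U_n(2\Delta_n^{1/4})},\qquad U_n(u)=\sum_{i=1}^n\phi(Z_i/u).$$
We put $\hat Y=3/2$ if this expression is undefined or falls outside $(1,2)$.

For an integer $N\ge1$ and $y\in(1,2)$, define coefficients $\alpha_k(y)$ by
$$\sum_k\alpha_k(y)z^k=\prod_{j=1}^N\prod_{l=0}^{2N-1}\frac{z-2^{2-l-jy}}{1-2^{2-l-jy}}.\tag{3.2}$$
None of the exponents $2-l-jy$ vanishes. Hence the $\alpha_k$ are smooth on $(1,2)$, and they sum to one. The debiased estimator is
$$\tilde c_n(b,v,N)=\sum_k\alpha_k(\hat Y)\,\hat c_n(b,2^kv).$$
Each factor in (3.2) acts as one global-local debiasing step and removes a term proportional to $v^{2-l-jY}$.

**Proposition 3.4.** *Suppose that Assumptions 1 and 2 hold, $N$ is fixed, $\Delta\ll b\ll1$, and $\Delta^{\varpi}\le v\ll1$ for some $\varpi<1/2$. Along any sequence of $\eta_n$-schemes,*
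$$\tilde c_n(b,v,N)-\hat c^{\rm Cont}_n(b)=O_P\bigg(\eta v^{-Y}+\sqrt{\frac{\eta+v^{4-Y}+\Delta^2v^{-2}}{b}}+v+\Big(\frac{\Delta}{v^2}\Big)^N+v^{2-Y}\Delta^{\frac{Y-1}4}\bigg).\tag{3.3}$$

To choose the tuning parameters from the data, let $\bar Y$ be a point of $\{1+k/\log n:k\ge1\}\cap(1,2)$ nearest to $\hat Y$. Let $\tilde c_n$ denote $\tilde c_n(b,v,N)$ with
$$b=r_n(\bar Y)^2,\qquad v=r_n(\bar Y)^{4/(4-\bar Y)},\qquad N=\lceil2/(2-\bar Y)\rceil .\tag{3.4}$$

**Theorem 3.5.** *Under Assumptions 1 and 2, the following hold along any sequence of $\eta_n$-schemes with $0\le\eta_n\le\Delta_n$.*

*(a) $\tilde c_n-c_\tau=O_P(r_n)$.*

*(b) Suppose that $\eta\ll\Delta\wedge\Delta^{(4+3Y)/(16-4Y)}$. Take $b=\theta\Delta^{1/2}$ with $\theta>0$, a fixed $N\ge2/(2-Y)$, and a deterministic $v$ with*
$$(\eta\Delta^{-1/4})^{1/Y}\vee\frac{\Delta^{1/(4-Y)}}{\log n}\ll v\ll\Delta^{1/(4-Y)}.$$
*Such a choice of $v$ exists, and $n^{1/4}\big(\tilde c_n(b,v,N)-\hat c_n^{\rm Cont}(b)\big)\to0$ in probability.*

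**Remark 3.6.** Together, Theorems 3.2 and 3.5(a) show that the rate $n^{-1/4}$ can be guaranteed exactly when
$$\eta_n=O\big(n^{-(4+3Y)/(16-4Y)}\big).$$
The exponent equals $1$ at $Y=12/7$ and $13/12$ at $Y=20/11$, and it tends to $5/4$ as $Y\to2$.

In BFZ, the number $12/7$ arises from requiring the second bias term, of order $\Delta v^{-Y}$, to be negligible. Their second step removes this term. Timing errors produce the term $\eta v^{-Y}$ in (3.3), which has the same order when $\eta\asymp\Delta$, and Theorem 3.2 shows that its effect on the rate cannot be removed. For $\eta\asymp\Delta$ and $12/7<Y<20/11$, the last statement of that theorem applies to the rate-optimal two-step estimators of BFZ. Under suitable schemes, they miss even the slower rate $r_n$.

**Remark 3.7.** Under the assumptions of BFZ, $n^{1/4}(\hat c_n^{\rm Cont}(\theta\Delta^{1/2})-c_\tau)$ converges stably to a centered mixed normal law with conditional variance
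$$2\theta^{-1}c_\tau^2\|K\|_2^2+\theta\tilde\sigma_\tau^2\|L\|_2^2.$$
Here $\tilde\sigma$ is the diffusion coefficient of $c$, and $L(t)=\int_t^\infty K-\mathbf 1_{\{t<0\}}$. See Figueroa-López and Wu (2024, Theorem 2.1), and BFZ (Appendix C.1) for the normalization of the weights. Taking $\eta=0$ in Theorem 3.5(b) therefore gives the limit law of BFZ for every $Y\in(1,2)$.

**Remark 3.8.** The lower bound concerns the worst case over the class, and we do not claim it for each individual model. The estimator uses many thresholds when $Y$ is close to $2$. Its purpose is to show that the bound is sharp, and we make no claim about its finite-sample performance.

## 4. Predetermined and recorded sampling times

The loss of rate requires the timing errors to be both endogenous and unrecorded. Call a scheme *predetermined* if each $T_i$ is $\mathcal F_{T_{i-1}}$-measurable. This covers times independent of the model, since they can be included in $\mathcal F_0$.

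When the durations $D_i=T_i-T_{i-1}$ are recorded, we use an estimating equation based on Wald's exponential identity. Take the weights with $b=\Delta^{1/2}$, and let $\hat\psi(u)$ be a measurable minimizer of $|F_u|$ over the complex disc $\{|z|\le n/10\}$, where
$$F_u(z)=\sum_{i=1}^nw_i\big(e^{\mathrm iuZ_i+zD_i}-1\big).$$
With $k_n=\lceil(|\tilde c_n|+1)^{1/2}\rceil$ and $u=\sqrt n/(40k_n)$, define
$$\check c_n=\frac{2}{u^2}\cdot\frac{\operatorname{Re}\hat\psi(2u)-2^{\hat Y}\operatorname{Re}\hat\psi(u)}{4-2^{\hat Y}}.$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $0\le\eta_n\le\Delta_n$.*

*(a) Along any sequence of predetermined $\eta_n$-schemes, the estimator obtained by replacing $r_n(\bar Y)$ with $\Delta_n^{1/4}$ in (3.4) has error $O_P(n^{-1/4})$.*

*(b) Along any sequence of $\eta_n$-schemes with recorded times, $\check c_n-c_\tau=O_P(n^{-1/4})$.*

## Appendix A: Main proofs

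We use three lemmas, proved in Appendix B. In the first, $p_t$ is the density of $W_t+J_t$ in the model (3.1).

**Lemma A.1.** *Let $n\ge6$, $\Delta/2\le t\le t+s\le3\Delta$ and $\sqrt\Delta\log n\le v\le1$. The following hold with $C$ depending only on $Y$, $\phi$ and the scale of $J$.*

*(i) $\mathrm{KL}(p_t\|p_{t+s})\le C(s/\Delta)^2$.*

*(ii) Let $\zeta\sim p_t$ and $\zeta'\sim p_s$ be independent. Given both, report $\zeta$ with probability $\phi(\zeta/v)$, and report $\zeta+\zeta'$ otherwise. The first alternative has probability at least $C^{-1}\Delta v^{-Y}$, and the law $Q$ of the reported value satisfies*
$$\mathrm{KL}(Q\|p_{t+s})\le Cs^2\Delta v^{-4-Y}.$$

**Lemma A.2.** *Under Assumption 1, along any sequence of $\eta_n$-schemes, $\hat Y-Y=O_P(\Delta^{(Y-1)/4})$.*

**Lemma A.3.** *Suppose that Assumptions 1 and 2 hold and $\Delta\ll b\ll1$. Put $Z_i^c=X^c_{T_i}-X^c_{T_{i-1}}$. Along any sequence of $\eta_n$-schemes,*
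$$\sum_iw_i(Z_i^c)^2-\hat c_n^{\rm Cont}(b)=O_P\big(\sqrt{\eta/b}\big),\qquad\hat c_n^{\rm Cont}(b)-c_\tau=O_P\big(\sqrt b+\sqrt{\Delta/b}\big).$$

### A.1. Proof of Proposition 3.1

Write $\epsilon=Ar_n$, $\ell=Ar_n^2$, $\Lambda_t=\int_0^tc_s\,ds$, and
$$a_i=\Lambda_{t_i}-\Lambda_{t_{i-1}},\qquad h_i=\int_{t_{i-1}}^{t_i}\big(f(B_s+\beta(s))-f(B_s)\big)ds .$$
Then $0\le h_i\le\epsilon\Delta$ and $\Delta\le a_i\le a_i+h_i\le3\Delta$. The $h_i$ vanish outside a deterministic set $\mathcal I$ of at most $2\ell/\Delta+2$ consecutive indices.

Given $B$, the process $X\circ\Lambda^{-1}$ is a Lévy process with the law of $W+J$. In particular, the conditional law of the returns under $\mathbb Q_0$, evaluated at the path $B+\beta$, is $\bigotimes_ip_{a_i+h_i}$.

By the Cameron–Martin theorem, the divergence between the laws of $B+\beta$ and $B$ is $\frac12\int\dot\beta^2=\epsilon^2/\ell=A$. Let $\mathcal H_i$ be generated by the whole path of $B$, the first $i$ uniform variables, the times $T_1,\dots,T_i$, and $X$ stopped at $T_i$. The chain rule, followed by convexity of the divergence in its first argument, gives
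$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le A+\sum_{i=1}^n\mathbb E\,d_i,\qquad d_i=\mathrm{KL}\big(\mathrm{Law}(Z_i\mid\mathcal H_{i-1})\,\big\|\,p_{a_i+h_i}\big).\tag{A.1}$$

If $r_n=\Delta^{1/4}$, use the exact grid. Lemma A.1(i) then gives $\sum_id_i\le C(\ell/\Delta)\epsilon^2=CA^3$, as required.

From now on, suppose that $r_n=\eta^{(4-Y)/(4+3Y)}>\Delta^{1/4}$. Since $\eta\le\Delta$, this forces $Y>12/7$.

**a) Blocks and stages.** Set
$$m=\lfloor\eta/(4\epsilon\Delta)\rfloor,\qquad v=(m\Delta)^{1/Y}.$$
We have $\eta/\epsilon=A^{-1}r_n^{4Y/(4-Y)}$ and $r_n^{4/(4-Y)}\ge\Delta^{1/(4-Y)}$. Hence both $m$ and $v/\sqrt\Delta$ grow at least as a positive power of $n$, while $v\to0$. Also $m\Delta\ll\ell$, because $4Y/(4-Y)>2$. For large $n$ we can therefore cover $\mathcal I$ by at most $3\ell v^{-Y}$ consecutive blocks of $m$ indices, all contained in $\{1,\dots,n\}$.

Let $j_n=\lceil2\log_2\log n\rceil$. From the start of each block, mark off consecutive stages $j=1,\dots,j_n$, where stage $j$ has $\lfloor2^{-j}m\rfloor$ indices. The last index of the block belongs to no stage. Assign to stage $j$ the threshold $v_j=4^{-j}v$. For large $n$, every stage has at least $2^{-j-1}m$ indices, and
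$$\sqrt\Delta\log n\le v/(4\log^4n)\le v_j\le1 .$$

**b) The scheme.** Start from $T_0=\xi_0=0$. At time $t_i$, compute
$$\zeta_i=X_{t_i}-X_{T_{i-1}},\qquad s_i=\xi_{i-1}+h_i .$$
A *reset* can occur at $i$ only if $i$ lies in a block that has had no reset so far. In that case:

- if $i$ belongs to stage $j$, a reset occurs with probability $\phi(\zeta_i/v_j)$, decided by the $i$th uniform variable;
- if $i$ is the last index of the block, a reset is forced.

There are no other resets. Put $\xi_i=0$ at a reset and $\xi_i=s_i$ otherwise, and define
$$T_i=\Lambda^{-1}(\Lambda_{t_i}+\xi_i).$$

Each block contains exactly one reset, so $s_i$ is a sum of at most $2m$ nonzero terms $h_k$. Therefore
$$0\le\xi_i\le s_i\le2m\epsilon\Delta\le\eta/2.$$
Since $c\ge1$, it follows that $t_i\le T_i\le t_i+\eta/2<t_{i+1}$. By induction, $\xi_i$ is $\mathcal F_{t_i}$-measurable and $T_i$ is a stopping time. We have thus defined an $\eta_n$-scheme.

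**c) The divergence.** Let $\zeta_i'$ be the increment of $X\circ\Lambda^{-1}$ over $[\Lambda_{t_i},\Lambda_{t_i}+s_i]$. Then $Z_i=\zeta_i$ at a reset and $Z_i=\zeta_i+\zeta_i'$ otherwise. By the strong Markov property, conditionally on $\mathcal H_{i-1}$ the variables $\zeta_i$ and $\zeta_i'$ are independent with laws $p_t$ and $p_{s_i}$, where
$$t=a_i-\xi_{i-1}\ge\Delta/2,\qquad t+s_i=a_i+h_i\le3\Delta .$$
There are three cases, and which one applies is determined by $\mathcal H_{i-1}$.

- If no reset is possible at $i$, then $d_i=0$.
- If a reset is forced, then $d_i\le C$ by Lemma A.1(i).
- If a reset is attempted in stage $j$, Lemma A.1(ii) gives $d_i\le C\eta^2\Delta v^{-4-Y}4^{6j}$. The attempt succeeds with conditional probability at least $C^{-1}\Delta v_j^{-Y}\ge C^{-1}4^j/m$.

Thus a block has had no reset by the end of stage $j$ with probability at most $\exp(-2^j/C)$. Using $m\Delta=v^Y$, the expected sum of the $d_i$ over one block is at most
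$$C\eta^2v^{-4}\sum_{j\ge1}4^{6j}e^{-2^{j-1}/C}+Ce^{-(\log n)^2/C}\le C\eta^2v^{-4}+Ce^{-(\log n)^2/C}.$$
We now sum over the blocks and use $v^Y\ge\eta/(8\epsilon)$:
$$\sum_i\mathbb E\,d_i\le C\ell\,\epsilon^{1+4/Y}\eta^{1-4/Y}+o(1)=CA^{2+4/Y}+o(1).$$
The last equality holds because $r_n^{3+4/Y}=\eta^{4/Y-1}$. Together with (A.1), this proves the proposition. ∎

### A.2. Proof of Theorem 3.2

Choose $A$ so small that Proposition 3.1 and Pinsker's inequality give $\|\mathbb Q_1-\mathbb Q_0\|_{TV}\le\varepsilon/2$. Then choose $\kappa>0$ so that the event
$$\Omega'=\Big\{A\min_{|x-B_\tau|\le1}f'(x)\ge2\kappa\Big\}$$
has probability at least $1-\varepsilon/2$. On $\Omega'$, for large $n$, we have $|f(B_\tau\pm Ar_n)-c_\tau|\ge2\kappa r_n$.

For (a), denote the two error probabilities by $e_0$ and $e_1$, and let
$$E=\{(\omega,z):|\hat c(z)-f(\omega_\tau)|<\kappa r_n\}.$$
Then $\mathbb Q_0(E)=1-e_0$. The triangle inequality on $\Omega'$ gives $\mathbb Q_1(E)\le e_1+\varepsilon/2$. Hence $e_0+e_1\ge1-\varepsilon$.

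For (b), the event $\{f(\omega_\tau-Ar_n)\in I(z)\}$ has $\mathbb Q_1$-probability at least $1-\alpha$, so its $\mathbb Q_0$-probability is at least $1-\alpha-\varepsilon/2$. Thus $I(Z^0)$ contains both $c_\tau$ and $f(B_\tau-Ar_n)$ with probability at least $1-2\alpha-\varepsilon/2$. Intersecting with $\Omega'$ proves (b).

For the last statement, fix any $A>0$. Every event $E$ satisfies
$$\mathbb Q_1(E)\log\frac1{\mathbb Q_0(E)}\le\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)+\log2 .$$
The divergence is bounded in $n$, so events with vanishing $\mathbb Q_0$-probability also have vanishing $\mathbb Q_1$-probability. The hypothesis therefore gives $\hat c_n(Z)-f(B_\tau+Ar_n)=o_P(r_n)$, that is,
$$(\hat c_n(Z)-c_\tau)/r_n\xrightarrow{P}Af'(B_\tau).$$
Since $f'>0$, a diagonal choice $A=A_n\to\infty$ completes the proof. ∎

### A.3. Proof of Proposition 3.4

**a) Preliminary estimates.** By localization (Jacod and Protter, 2012, Section 4.4.1), we may assume that $c$, $\chi$, their spot characteristics, and the processes in Assumption 1(3) are bounded. Assumption 2 gives
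$$\Delta\sum_iw_i=1,\quad\max_iw_i+\sum_i|w_{i+1}-w_i|\le\frac Cb,\quad\sum_iw_i^2\le\frac C{b\Delta},\quad\Delta\sum_iw_i|t_{i-1}-\tau|^{1/2}\le C\sqrt b.\tag{A.2}$$

Let $X'$ be obtained from $X$ by deleting the $\delta$-term and the jumps of $J$ of absolute size greater than one. Then
$$dX'_s=\mu'_s\,ds+\sigma_s\,dW_s+\int_{|y|\le1}\chi_{s-}y\,\bar{\mathfrak n}(ds,dy),$$
where $\mu'$ is bounded and $\bar{\mathfrak n}$ is the compensated jump measure of $J$.

Fix $i$ and write $S=T_{i-1}$, $T=T_i$, $x_s=X'_s-X'_S$ and $x_s^c=X_s^c-X_S^c$. Suprema over $s$ are taken on $[S,S+3\Delta]$, which contains $[S,T]$. The Burkholder–Davis–Gundy inequality and the compensation formula give, for $p\ge2$,
$$\begin{gathered}\mathbb E\sup_s\big(|c_s-c_S|^2+|\chi_s-\chi_S|^2+x_s^2\big)\le C\Delta,\qquad\mathbb E\sup_s|x_s^c|^p\le C_p\Delta^{p/2},\\ \mathbb E(|Z_i-x_T|\wedge1)\le C\Delta,\qquad\mathbb E(|c_t-c_\tau|+|\chi_t-\chi_\tau|)\le C|t-\tau|^{1/2}\quad(t\le2).\end{gathered}\tag{A.3}$$

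For $\sqrt\Delta\le v\le1$, we also have
$$\int(y^2\wedge v^2)\,\nu(dy)\le Cv^{2-Y},\qquad\mathbb E\sup_s(|x_s-x_s^c|\wedge v)^2\le C\Delta v^{2-Y}.\tag{A.4}$$
The first bound follows from Assumption 1(1). For the second, split the jumps of $J$ at size $v$. The compensated small jumps contribute at most $C\Delta v^{2-Y}$. A larger jump occurs with probability at most $C\Delta v^{-Y}$. The remaining drift is at most $C\Delta v^{1-Y}$, and its square is at most $C\Delta v^{2-Y}$.

If $\Delta^\varpi\le v\le1$, Markov's inequality with (A.4), and with (A.3) for a large $p$, yields
$$\mathbb P\big(\sup_s|x_s|>v\big)+\mathbb P(|Z_i|>v)\le C\Delta v^{-Y}.\tag{A.5}$$

On the space $C_b^\infty$ of bounded smooth functions with bounded derivatives, define
$$\mathcal A_\pm H(x)=\int_0^\infty\big(H(x\pm y)-H(x)\mp yH'(x)\big)y^{-1-Y}dy.$$
These operators map $C_b^\infty$ to itself. Put
$$\mathcal A_s=\gamma_s^+\mathcal A_++\gamma_s^-\mathcal A_-,\qquad\gamma_s^\pm=C_\pm(\chi_s^+)^Y+C_\mp(\chi_s^-)^Y .$$
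As $Y>1$, the $\gamma_s^\pm$ are Lipschitz functions of the bounded variable $\chi_s$. The signed measure $\nu\mathbf 1_{[-1,1]}-\nu_0$ has a finite absolute first moment. Hence the drift of $H(x_s)$ in Itô's formula is
$$\tfrac12c_sH''(x_s)+\mathcal A_sH(x_s)+O(\|H'\|_\infty).\tag{A.6}$$

**b) The debiased test function.** Let $G=\sum_k\alpha_k(Y)g_{2^kv}$, so that $G(x)=x^2$ on $[-v,v]$. If $\mathcal D$ is a product of $l$ derivatives and $j$ operators from $\{\mathcal A_+,\mathcal A_-\}$, scaling gives
$$\mathcal Dg_v(x)=v^{2-l-jY}(\mathcal Dg)(x/v).$$
Thus $\|\mathcal DG\|_\infty\le Cv^{2-l-jY}$. Moreover, (3.2) gives
$$\mathcal DG(0)=0\qquad(1\le j\le N,\ 0\le l\le2N-1).\tag{A.7}$$

Let $\mathcal L=\frac12c_S\partial_x^2+\mathcal A_S$ be the generator frozen at time $S$. For $1\le k\le N$, write
$$\mathcal L^kG=(c_S/2)^kG^{(2k)}+R_k .$$
Here $R_k$ is a linear combination, with bounded coefficients, of terms $\mathcal DG$ with $1\le j\le k$ and $l=2(k-j)$. By (A.7), $R_k(0)=R_k'(0)=0$, and by scaling $\|R_k''\|_\infty\le Cv^{2-2k-Y}$. Therefore $(\mathcal L^kG)'(0)=0$ and
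$$\big|\mathcal L^kG(x)-c_S\mathbf 1_{\{k=1\}}\big|\le Cv^{2-2k}\big(\mathbf 1_{\{|x|>v\}}+v^{-Y}x^2\big).\tag{A.8}$$

**c) Itô's formula.** Put $\vartheta=t_i$ and, for $s\in[S,T]$,
$$\Phi(s,x)=\sum_{k=0}^N\frac{(\vartheta-s)^k}{k!}\mathcal L^kG(x).$$
Since $|\vartheta-s|\le3\Delta\le3v^2$, part b) gives $\Phi(s,0)=(\vartheta-s)c_S$ and
$$\|\partial_x^l\Phi\|_\infty\le Cv^{2-l}\ \ (l\le2),\qquad\|\mathcal A_\pm\Phi\|_\infty\le C,\qquad|\partial_x\Phi(s,x)-G'(x)|\le C\Delta v^{-2}|x|.\tag{A.9}$$
The sum defining $(\partial_s+\mathcal L)\Phi$ telescopes:
$$(\partial_s+\mathcal L)\Phi=\frac{(\vartheta-s)^N}{N!}\mathcal L^{N+1}G=O\big((\Delta/v^2)^N\big).$$

The random coefficients of $\Phi$ are $\mathcal F_S$-measurable, so Itô's formula applies on $[S,T]$. By (A.6),
$$\Phi(T,x_T)=(\vartheta-S)c_S+\int_S^T\partial_x\Phi(s,x_s)\sigma_s\,dW_s+M_i'+\int_S^T\rho_s\,ds,$$
where
$$M_i'=\int_S^T\!\!\int_{|y|\le1}\big(\Phi(s,x_{s-}+\chi_{s-}y)-\Phi(s,x_{s-})\big)\bar{\mathfrak n}(ds,dy)$$
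and $|\rho_s|\le C\big((\Delta/v^2)^N+v+|c_s-c_S|+|\chi_s-\chi_S|\big)$.

On the other hand, (A.8) gives
$$\big|\Phi(T,x_T)-G(x_T)-(\vartheta-T)c_S\big|\le C|\vartheta-T|\big(\mathbf 1_{\{|x_T|>v\}}+v^{-Y}x_T^2\big).\tag{A.10}$$
By (A.3) and (A.5), the right-hand side has mean at most $C\eta\Delta v^{-Y}$.

We also have $|G(Z_i)-G(x_T)|\le Cv(|Z_i-x_T|\wedge1)$ and $(Z_i^c)^2=\int_S^Tc_s\,ds+2\int_S^Tx_s^c\sigma_s\,dW_s$. Combining these relations with (A.3) and $\sqrt\Delta\le v$, we obtain
$$G(Z_i)=(Z_i^c)^2+M_i+e_i,\qquad\mathbb E|e_i|\le C\Delta\big(\eta v^{-Y}+v+(\Delta/v^2)^N\big),\tag{A.11}$$
where
$$M_i=\int_S^T\big(\partial_x\Phi(s,x_s)-2x_s^c\big)\sigma_s\,dW_s+M_i' .$$

**d) The martingale term.** The function $G'$ is Lipschitz uniformly in $v$, is bounded by $Cv$, and equals $2x$ on $[-v,v]$. With (A.9), this gives
$$|\partial_x\Phi(s,x_s)-2x_s^c|\le C\big(\Delta v^{-2}|x_s|+|x_s-x_s^c|\wedge v+(x_s^c)^2/v\big),$$
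$$|\Phi(s,x+y)-\Phi(s,x)|\le C\big(|x|+|y|\wedge v\big)(|y|\wedge v).$$
The Itô isometry, (A.3), (A.4) and $\Delta\le v^2$ now imply
$$\mathbb EM_i^2\le C\Delta(v^{4-Y}+\Delta^2v^{-2}).$$
The $M_i$ are martingale differences for $(\mathcal F_{T_i})$, and the weights are deterministic. Hence, by (A.2),
$$\mathbb E\Big(\sum_iw_iM_i\Big)^2\le C\,\frac{v^{4-Y}+\Delta^2v^{-2}}b.\tag{A.12}$$

**e) Replacing $Y$ by $\hat Y$.** Since the $\alpha_k$ sum to one,
$$\tilde c_n(b,v,N)-\sum_iw_iG(Z_i)=\sum_k\big(\alpha_k(\hat Y)-\alpha_k(Y)\big)\big(\hat c_n(b,2^kv)-\hat c_n(b,v)\big).$$
We have $|g_{2^kv}(x)-g_v(x)|\le Cv^2\mathbf 1_{\{|x|>v\}}$, so the last factor is $O_P(v^{2-Y})$ by (A.5). By Lemma A.2, the whole expression is $O_P(v^{2-Y}\Delta^{(Y-1)/4})$. Together with (A.11), (A.12) and Lemma A.3, this proves (3.3). ∎

### A.4. Proof of Theorem 3.5

For (a), first take deterministic $b\asymp r_n^2$ and $v\asymp r_n^{4/(4-Y)}$, and a fixed $N$ with $N(2-Y)\ge1$. Since $\eta\le\Delta\le r_n^4$ and $\eta\le r_n^{(4+3Y)/(4-Y)}$,
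$$\eta v^{-Y}\le Cr_n,\qquad\eta+v^{4-Y}+\Delta^2v^{-2}\le Cr_n^4,\qquad v\le Cr_n,$$
$$(\Delta/v^2)^N\le C\Delta^{N(2-Y)/(4-Y)}\le C\Delta^{1/3},\qquad v^{2-Y}\Delta^{(Y-1)/4}\le Cr_n^{2-Y}r_n^{Y-1}=Cr_n .$$
Proposition 3.4 and Lemma A.3 therefore give an error of order $O_P(r_n)$.

By Lemma A.2, with probability tending to one, $\bar Y$ is one of the at most three grid points within $1/\log n$ of $Y$. Let $y_n$ be any deterministic sequence of such points. Then $r_n(y_n)\asymp r_n$: both equal $\Delta^{1/4}$ if $\eta\le\Delta^{5/4}$, and otherwise $|\log\eta|\le2\log n$. It follows that (3.4), evaluated at $y_n$, gives parameters of the form just treated, with at most two possible values of $N$. A union bound proves (a).

For (b), the condition $\eta\ll\Delta^{1/4+Y/(4-Y)}$ shows that the range for $v$ is nonempty. In that range,
$$\eta v^{-Y}\ll\Delta^{1/4},\qquad\eta+v^{4-Y}+\Delta^2v^{-2}\ll\Delta,\qquad v\ll\Delta^{1/4},$$
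and $(\Delta/v^2)^N\le\Delta^{2/3}(\log n)^{2N}$ for large $n$. Every term in (3.3) is therefore $o(\Delta^{1/4})$. ∎

### A.5. Proof of Theorem 4.1

For (a), repeat the proof of Proposition 3.4 with $\vartheta=T$, which is now $\mathcal F_S$-measurable. The right-hand side of (A.10) vanishes, so (3.3) holds without the term $\eta v^{-Y}$. The proof of Theorem 3.5(a) then applies with $\Delta^{1/4}$ in place of $r_n$.

For (b), we keep the localization and notation of Section A.3. First let $u=\theta\sqrt n$ with a fixed $\theta>0$, and define
$$\psi_s(u)=\tfrac12c_su^2-\int\big(e^{\mathrm iu\chi_sy}-1-\mathrm iu\chi_sy\big)\nu_0(dy).$$
The integral is $u^Y$ times a fixed linear combination of $\gamma_s^+$ and $\gamma_s^-$. Hence
$$|\psi_s(u)|\le Cn,\qquad|\psi_s(u)-\psi_\tau(u)|\le Cn(|c_s-c_\tau|+|\chi_s-\chi_\tau|),$$
and, for a constant $C_Y$,
$$\operatorname{Re}\psi_\tau(u)=\tfrac12c_\tau u^2+C_Y|\chi_\tau|^Yu^Y.\tag{A.13}$$

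**a) The estimating function at $\psi_\tau(u)$.** The process $\exp(\mathrm iux_s+\int_S^s\psi_t(u)\,dt)$ is bounded on $[S,T]$, and by (A.6) its drift is $O(u)$. Its value at $T$ is therefore $1+M_i''+O(u\Delta)$, where the $M_i''$ are bounded martingale differences.

Replacing $x_T$ by $Z_i$ costs $O(u\Delta)$ in $L^1$. Replacing $\int_S^T\psi_t(u)\,dt$ by $D_i\psi_\tau(u)$ costs $O\big(n\Delta(|t_{i-1}-\tau|+\Delta)^{1/2}\big)$ in $L^1$. Summing with (A.2) and $b=\Delta^{1/2}$ gives
$$F_u(\psi_\tau(u))=O_P\big((b\Delta)^{-1/2}+u+n\sqrt b\big)=O_P(n^{3/4}).$$

**b) Inversion.** Summation by parts gives $\sum_iw_iD_i=1+O(\eta/b)$. On the disc $|z|\le n/10$ we have $|zD_i|\le0.3$, so
$$|F_u'(z)-1|\le e^{0.3}-1+3\Delta\sum_iw_i(|uZ_i|\wedge2)+o(1).$$
By (A.3) and (A.4) with $v=\sqrt\Delta$, replacing $Z_i$ by $Z_i^c$ changes the right-hand side by $o_P(1)$. Jensen's inequality and Lemma A.3 give
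$$\Delta\sum_iw_i|uZ_i^c|\le\theta\Big(\sum_iw_i(Z_i^c)^2\Big)^{1/2}\xrightarrow{P}\theta\sqrt{c_\tau}.$$

Now work on the event $\{\theta\sqrt{c_\tau}\le1/20\}$. Outside a set of vanishing probability, $\psi_\tau(u)$ lies in the disc and $|F_u'-1|\le0.6$ throughout the disc. In that case $|F_u(z)-F_u(z')|\ge0.4|z-z'|$ there, and the minimizing property of $\hat\psi(u)$ gives
$$|\hat\psi(u)-\psi_\tau(u)|\le5|F_u(\psi_\tau(u))|=O_P(n^{3/4}).$$

**c) Conclusion.** By Theorem 3.5(a), the integers $k_n$ are tight and $\mathbb P(c_\tau\le k_n^2)\to1$. Apply part b) with $\theta=1/(40k)$ and $\theta=1/(20k)$, for each of finitely many integers $k$. This shows that the last bound holds at both data-dependent frequencies. By (A.13) and Lemma A.2,
$$\check c_n-c_\tau=O_P\big(n^{-1/4}+n^{Y/2-1}n^{-(Y-1)/4}\big)=O_P(n^{-1/4}).\qquad∎$$

## Appendix B: Additional technical proofs

### B.1. Proof of Lemma A.1

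Let $\pi_t$ be the density of $J_t$. The classical tail expansions of symmetric stable densities (Zolotarev, 1986, Chapter 2), together with scaling, give
$$\pi_t(x)\asymp\frac t{(t^{1/Y}+|x|)^{1+Y}},\qquad|\pi_t^{(k)}(x)|\le\frac{Ct}{(t^{1/Y}+|x|)^{1+Y+k}}\quad(k\le2).\tag{B.1}$$

For (i), the scaling identity $Yt\,\partial_t\pi_t=-\pi_t-x\pi_t'$ gives $|\partial_t\log\pi_t|\le C/t$. Thus $|\pi_t/\pi_{t+s}-1|\le Cs/\Delta$. Since $\mathrm{KL}$ is bounded by the chi-square divergence, $\mathrm{KL}(\pi_t\|\pi_{t+s})\le C(s/\Delta)^2$. The same bound holds for the Gaussian laws of $W_t$ and $W_{t+s}$. Part (i) follows from the data processing inequality.

For (ii), we need three bounds, valid for $\Delta/2\le t\le t'\le3\Delta$:
$$p_t\le Cp_{t'},\qquad p_t(x)\ge C^{-1}\Delta(|x|\vee v)^{-1-Y},\qquad\sup_{|x|\ge v}|p_t^{(k)}(x)|\le C\Delta v^{-1-Y-k}\quad(k\le2).\tag{B.2}$$
The first holds for the Gaussian and stable factors separately, and hence for their convolution. For the other two, write $p_t^{(k)}(x)=\mathbb E\,\pi_t^{(k)}(x-W_t)$. Restricting to $\{|W_t|\le v\}$ and using $t^{1/Y}\le\sqrt t\le v$ gives the second. For the third, apply (B.1) on $\{|W_t|\le v/2\}$. The complement contributes at most $Cn^3\exp(-(\log n)^2/24)\le C\Delta$.

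Put $q=\phi(\cdot/v)p_t$. The first alternative has probability $\int q$, which is at least $C^{-1}\Delta v^{-Y}$ by (B.2).

Let $\mathcal G$ be the generator of $W+J$. The function $q$ is supported in $[-2v,2v]$ and satisfies $\|q^{(k)}\|_\infty\le C\Delta v^{-1-Y-k}$ for $k\le2$. Splitting the jump integral at $v$ gives
$$\|\mathcal Gq\|_\infty\le C\big(\|q''\|_\infty+v^{-Y}\|q\|_\infty\big)\le C\Delta v^{-3-Y}.$$
For $|x|\ge4v$, we have $|\mathcal Gq(x)|\le C\|q\|_1|x|^{-1-Y}\le C\Delta v^{-Y}|x|^{-1-Y}$. Hence $|\mathcal Gq(x)|\le C\Delta v^{-2}(|x|\vee v)^{-1-Y}$ for all $x$, and (B.2) yields
$$\int\frac{(\mathcal Gq)^2}{p_t}\le C\Delta v^{-4-Y}.\tag{B.3}$$

The law $Q$ has density
$$q+p_s*(p_t-q)=p_{t+s}-\int_0^sp_r*\mathcal Gq\,dr .$$
By the Cauchy–Schwarz inequality and (B.2), for $0<r\le s$,
$$(p_r*\mathcal Gq)^2\le\Big(p_r*\frac{(\mathcal Gq)^2}{p_t}\Big)p_{t+r}\le C\Big(p_r*\frac{(\mathcal Gq)^2}{p_t}\Big)p_{t+s}.$$
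Bounding $\mathrm{KL}$ by the chi-square divergence once more, we get
$$\mathrm{KL}(Q\|p_{t+s})\le s\int_0^s\!\!\int\frac{(p_r*\mathcal Gq)^2}{p_{t+s}}\,dx\,dr\le Cs^2\int\frac{(\mathcal Gq)^2}{p_t}.$$
The conclusion follows from (B.3). ∎

### B.2. Proof of Lemma A.2

We use only the preliminary estimates in part a) of Section A.3. Let $u\in\{\Delta^{1/4},2\Delta^{1/4}\}$ and $H=\phi(\cdot/u)$. Replacing each $Z_i$ by the corresponding $x_T$ changes $U_n(u)$ by $O(1/u)$ in $L^1$. We then apply Itô's formula to $H(x_s)$ on each sampling interval and sum over the intervals.

The remainder in (A.6) contributes $O(1/u)$. The second-derivative term contributes $O(\Delta u^{-2-Y})$ in $L^1$, by (A.5). For the jump term, scaling gives
$$\mathcal A_sH(x)=k_\phi|\chi_s|^Yu^{-Y}+O(u^{-1-Y}|x|),\qquad k_\phi=(C_++C_-)\int_0^\infty\phi(y)y^{-1-Y}dy>0.$$
By (A.4) and (A.5), the martingale terms have total variance at most $C(\Delta u^{-2-Y}+u^{-Y})\le Cu^{-Y}$.

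Since $|T_n-1|\le\Delta$, it follows that
$$u^YU_n(u)=k_\phi\int_0^1|\chi_s|^Yds+O_P\big(u^{Y-1}+\Delta u^{-2}+\sqrt\Delta\,u^{-1}+u^{Y/2}\big).$$
The error is $O_P(\Delta^{(Y-1)/4})$, and this expansion remains valid once the localization is removed. The integral is a.s. positive, because $\chi$ is right-continuous and $\chi_\tau\ne0$. Taking the logarithm of the ratio at the two values of $u$ proves the lemma. ∎

### B.3. Proof of Lemma A.3

By Itô's formula,
$$\sum_iw_i(Z_i^c)^2-\hat c_n^{\rm Cont}(b)=\sum_iw_i\Big(\int_{t_i}^{T_i}c_s\,ds-\int_{t_{i-1}}^{T_{i-1}}c_s\,ds\Big)+2\int\sum_iw_iH_i(s)\,\sigma_s\,dW_s,$$
where
$$H_i(s)=(X_s^c-X^c_{T_{i-1}})\mathbf 1_{(T_{i-1},T_i]}(s)-(X_s^c-X^c_{t_{i-1}})\mathbf 1_{(t_{i-1},t_i]}(s).$$
Summation by parts and (A.2) bound the first sum by $C\eta/b$.

On the intersection of the two intervals, $H_i=X^c_{t_{i-1}}-X^c_{T_{i-1}}$, which has second moment at most $C\eta$. Their symmetric difference has length at most $2\eta$, and there $|H_i|$ is bounded by the oscillation of $X^c$ on $[t_{i-2}\vee0,t_{i+1}]$. Hence $\mathbb E\int H_i^2\,ds\le C\eta\Delta$.

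At most three of the $H_i$ are nonzero at any time. The stochastic integral therefore has variance at most $C\eta\Delta\sum_iw_i^2\le C\eta/b$, which proves the first claim.

For the second claim, write
$$\hat c_n^{\rm Cont}(b)-c_\tau=\sum_iw_i\int_{t_{i-1}}^{t_i}(c_s-c_\tau)\,ds+2\sum_iw_i\int_{t_{i-1}}^{t_i}(X_s^c-X^c_{t_{i-1}})\sigma_s\,dW_s .$$
By (A.2) and (A.3), the first sum is $O(\sqrt b)$ in $L^1$ and the second has variance $O(\Delta/b)$. ∎
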